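# Sharp iteration bounds for variable metric methods on nonconvex quadratics with linear inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable metric method replaces the Hessian by a positive definite matrix at each iteration. Andreani, Birgin, Martínez and Yuan observed that, on nonconvex linearly constrained problems, a careful modification of the Hessian did about as well as a multiple of the identity. We determine what the best possible choice of matrices achieves in the worst case when a quadratic is minimized on a polytope. If the eigenvalues of the Hessian are at least $-\mu<0$ and the initial optimality gap is at most $\Delta$, the optimal number of iterations for reaching an $\varepsilon$-stationary point is $\mu\Delta/(2\varepsilon^2)$, to within one iteration. If, instead of the gap, we bound the diameter by $D$ and fix the number $r\ge1$ of negative eigenvalues, the optimal number has order $(\mu D/\varepsilon)^{2r/(r+1)}$, up to a squared logarithm. The lower bounds hold for every method that moves along feasible descent directions, even with full knowledge of the data and unlimited computation. They are attained on explicit problems with logarithmically many variables and inequalities. The matching upper bounds are existence results.

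**Key words:** Variable metric methods, Hessian modification, nonconvex quadratic programming, feasible directions, iteration complexity.

**AMS Subject Classification:** 65K05, 90C20, 90C26, 90C60.

## 1 Introduction

The problem studied here is

$$\text{Minimize } f(x)=\tfrac12x^THx+c^Tx\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb R^n\mid Ax\le b\}, \tag{1}$$

where $H$ is symmetric and $\Omega$ is nonempty and bounded.

The Inexact Variable Metric (IVM) method of [5] obtains each search direction from a strictly convex quadratic model. Andreani, Birgin, Martínez and Yuan [1] implemented it for linear inequalities and tested two model matrices: a positive definite modification of the Hessian and a spectral multiple of the identity. The first was clearly better when the Hessian was positive definite, but its advantage vanished when a modification was needed. They attributed this to the constraints, which can make the solution of a convexified subproblem very different from that of the original one. This leaves open whether some other choice of positive definite matrices would do much better.

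Known complexity results do not decide this question. Gradient projection reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. The $O(\varepsilon^{-3/2})$ evaluation bound of [8] uses nonconvex subproblems, and the slow examples of [7] concern particular unconstrained methods. Oracle lower bounds, such as those of [6] and the recent $\varepsilon^{-2}$ bound on the number of projections in [16], rely on hiding part of the problem. They do not apply to a rule that reads $H$, $A$ and $b$. Finding a stationary point of (1) is CLS-complete [11], even with two negative eigenvalues [15]. This is conditional evidence of difficulty, and it does not give the exponent of $\varepsilon$.

The closest earlier work gives unconditional bounds for classes of methods. Disser and Mosis [9] proved superpolynomial bounds for the active-set method on a cube, for all pivot rules, with polynomials of growing degree. Bach, Disser, Huiberts and Mosis [2] obtained an exponential bound for convex quadratic maximization, using a polytope that projects onto a polygon inscribed in a parabola. These results concern a method that starts at a vertex and follows edges. Jarre [12] showed that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock quartic need exponentially many pieces. Our examples borrow the parabola from [2] and the repeated oscillation from [12].

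In this paper we allow arbitrary feasible descent directions, and we prove matching upper and lower bounds. Assume that $H\succeq-\mu I$ with $\mu>0$.

* If the initial gap is at most $\Delta$, the best choice of matrices needs $\mu\Delta/(2\varepsilon^2)$ iterations in the worst case, to within one (Theorems 4.1 and 5.1). One negative eigenvalue suffices for the lower bound. The plain diagonal shift of the Hessian is therefore asymptotically within a factor of four of optimal.
* If the diameter is at most $D$ and there are $r$ negative eigenvalues, the optimal exponent of $\mu D/\varepsilon$ is $2r/(r+1)$ (Corollary 4.1 and Theorem 5.2).
* There are problems of diameter at most one, with polylogarithmically many variables and inequalities, on which every descent method needs $\varepsilon^{-2}$ iterations up to logarithmic factors. This holds for all starting points outside a set of relative volume $\varepsilon$ (Corollary 4.2).

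Section 2 identifies the sequences that variable metric methods can generate. The examples are built in Section 3. Lower bounds are proved in Section 4 and upper bounds in Section 5. Section 6 gives an exponential lower bound for box constraints, and Section 7 contains final remarks.

**Notation.**

$\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

$g(x)=\nabla f(x)$ and $g_k=g(x_k)$.

$N_\Omega(x)$ is the normal cone of $\Omega$ at $x$.

$\chi(x)=\operatorname{dist}(-g(x),N_\Omega(x))$. Equivalently, $\chi(x)$ is the maximum of $-g(x)^Tv$ over feasible directions $v$ with $\|v\|\le1$.

A point $x\in\Omega$ is *$\varepsilon$-stationary* if $\chi(x)\le\varepsilon$.

## 2 Variable metric methods and descent sequences

We first recall the method of [1, 5]. No uniform bounds are imposed here on the matrices.

**Algorithm 2.1.** Fix $\eta\in(0,1)$, $\gamma\in(0,\frac12)$, an integer $M\ge1$ and $x_0\in\Omega$. Iteration $k$ consists of two steps.

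**Step 1.** *Direction.* Choose a symmetric positive definite $G_k$. Let $\bar d_k$ minimize $Q_k(d)=\frac12d^TG_kd+g_k^Td$ subject to $x_k+d\in\Omega$. Take $d_k$ with $x_k+d_k\in\Omega$ and $Q_k(d_k)\le\eta Q_k(\bar d_k)$.

**Step 2.** *Steplength.* Backtrack from $\alpha_k=1$ until $x_{k+1}=x_k+\alpha_kd_k$ satisfies
$$f(x_{k+1})\le\max_{0\le j\le\min\{k,M-1\}}f(x_{k-j})+\gamma\alpha_kg_k^Td_k .$$

We call $x_0,x_1,\ldots\in\Omega$ a *descent sequence* if
$$g_k^T(x_{k+1}-x_k)\le0\quad\text{for all }k .$$
Such sequences are also generated by gradient projection with any steplengths, by conditional gradient methods and by primal active-set methods. Our lower bounds apply to all of them.

Our upper bounds use a narrower class. A step from $x\in\Omega$ to $y\in\Omega$ is *acceptable* if
$$g(x)^T(y-x)<0\quad\text{and}\quad f(y)\le f(x)+\tfrac14g(x)^T(y-x).$$

**Lemma 2.1.** *Algorithm 2.1 generates descent sequences. Conversely, if $\gamma\le\frac14$, every finite sequence of acceptable steps is generated by Algorithm 2.1 for suitable matrices, with exact subproblem solutions and unit steplengths.*

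*Proof.* The first claim follows from $g_k^Td_k\le Q_k(d_k)\le0$. For the second, let $s=x_{k+1}-x_k$ and
$$G_k=I-\frac{ss^T}{s^Ts}-\frac{g_kg_k^T}{g_k^Ts}.$$
This matrix is positive definite because $g_k^Ts<0$. Since $G_ks=-g_k$, we have $\bar d_k=s$, and the unit step passes the test of Step 2. □

For $s=y-x$ we will use the identities
$$f(y)-f(x)=g(x)^Ts+\tfrac12s^THs=\tfrac12\,(g(x)+g(y))^Ts. \tag{2}$$

The following estimate is standard. We include it for comparison.

**Proposition 2.1.** *Suppose that $f(x_0)-\min_\Omega f\le\Delta$, that $d_k=\bar d_k$, and that $G_k=H+E_k$ with $0\preceq E_k\preceq\sigma I$, $\sigma>0$. Then Algorithm 2.1 reaches an $\varepsilon$-stationary point in at most $2\sigma\Delta/\varepsilon^2+1$ iterations.*

*Proof.* Optimality gives $-(g_k+G_kd_k)\in N_\Omega(x_k+d_k)$, so $Q_k(d_k)\le\frac12g_k^Td_k\le0$. Hence
$$f(x_k+d_k)-f(x_k)\le\tfrac12g_k^Td_k-\tfrac12d_k^TE_kd_k,$$
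and $\alpha_k=1$. Also $\chi(x_{k+1})^2\le\|E_kd_k\|^2\le\sigma d_k^TE_kd_k$. Thus $f$ decreases by more than $\varepsilon^2/(2\sigma)$ whenever $\chi(x_{k+1})>\varepsilon$. □

If $H\succeq-\mu I$, a diagonal shift permits any $\sigma>\mu$. A scalar matrix $G_k=LI\succeq H$ permits $\sigma=L+\mu$.

**Remark (scaling).** Replace $\Omega$ by $S\Omega$ and $f$ by $\mu S^2f(\cdot/S)$. This multiplies the Hessian by $\mu$, the diameter by $S$, function values by $\mu S^2$ and $\chi$ by $\mu S$. Descent sequences and acceptable steps are preserved.

## 3 A family of folded polytopes

The examples use repeated reflection of an interval. This device underlies the polyhedral approximations of [4] and the sawtooth approximation of a square in [3, 14].

A *chain of depth $p$* is a vector $u=(u_0,\ldots,u_p)$ satisfying the linear inequalities
$$0\le u_0\le1,\qquad |u_{j-1}-2^{-j}|\le u_j\le2^{-j},\quad j=1,\ldots,p .$$
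Its *defect* is
$$P(u)=\sum_{j=1}^p\left[u_j^2-(u_{j-1}-2^{-j})^2\right]=u_p^2-u_0^2+\sum_{j=1}^p\left(2^{1-j}u_{j-1}-4^{-j}\right). \tag{3}$$
Every bracket in (3) is nonnegative.

Let $Z_p$ be the $p$-th iterate of the map $t\mapsto|2t-1|$. A chain with zero defect satisfies $2^pu_p=Z_p(u_0)$. By induction on $p$, for integers $0\le k\le2^p$,
$$Z_p(k/2^p)=1\ \text{ if $k$ is even},\qquad Z_p(k/2^p)=0\ \text{ if $k$ is odd}. \tag{4}$$

**Lemma 3.1.** *Let $u$ be a chain of depth $p$.*

*(a) $|2^pu_p-Z_p(u_0)|\le2^p\sqrt{P(u)}$.*

*(b) Suppose that $u_0+tv_0\in[0,1]$ for small $t>0$. Then $v_0$ extends to a vector $v$ such that $u+tv$ is a chain for small $t>0$, $|v_j|\le|v_0|$ for all $j$, and $\nabla P(u)^Tv\le0$.*

*Proof.* (a) Let $\bar u$ be the chain with zero defect and $\bar u_0=u_0$. Put $y=u_{j-1}-2^{-j}$ and $\bar y=\bar u_{j-1}-2^{-j}$. Since $\bar u_j=|\bar y|$ and $u_j\ge|y|$,
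$$(u_j-\bar u_j)^2-(u_{j-1}-\bar u_{j-1})^2=u_j^2-y^2-2(u_j|\bar y|-y\bar y)\le u_j^2-y^2 .$$
Summing over $j$ gives $(u_p-\bar u_p)^2\le P(u)$.

(b) Define $v_1,v_2,\ldots$ in order. If $u_j=|u_{j-1}-2^{-j}|$, choose $v_j$ so that this equality persists for small $t>0$. The upper bound on $u_j$ then holds because $u_{j-1}$ stays in $[0,2^{1-j}]$, and the $j$-th bracket stays zero.

Otherwise take $v_j=-|v_{j-1}|$. This is feasible, and the derivative of the $j$-th bracket is at most $-2|v_{j-1}|\,(u_j-|u_{j-1}-2^{-j}|)\le0$. □

We now define the test problem. Its parameters are integers $r,p\ge1$ and numbers $\delta>0$ and $\theta\in(0,\frac12]$. When $r\ge2$ we always take $\theta=\frac12$. Put $B=2^p$, and let $q$ be the least positive integer with $2^{-q}B^{r-1}\le\theta\delta$.

Take chains $u^1,\ldots,u^{r-1}$ of depth $p$ and a chain $u^r$ of depth $q$. Write $X_i=u^i_0$ and $e=u^r_q$. Link the chains by the substitutions
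$$u^i_p=X_{i+1}/B,\qquad i=1,\ldots,r-1 .$$
This leaves $n=1+(r-1)p+q$ variables. The coordinates of $x$ are $X_1,\ldots,X_r$, together with each remaining chain entry multiplied by $\theta/n$.

The chain conditions define a polytope $\Omega$ with at most $3n$ inequalities. Its interior is nonempty, since the entries can be chosen one after another strictly between their bounds. Its squared diameter is at most $r+\theta^2/n<2r$. Define
$$f(x)=\frac12\sum_{i=1}^rP(u^i)+\frac12e\,(2^{-q}-e)-\delta X_1 . \tag{5}$$

By (3), the Hessian is diagonal. Its entry is $-1$ for $X_1$, $-(1-B^{-2})$ for $X_2,\ldots,X_r$, and zero elsewhere. So $f$ is concave and has exactly $r$ negative eigenvalues, all in $[-1,-\frac34]$.

Let $\bar x$ be the point with $X_1=0$ and $u^i_j=2^{-j}$ for all $i$ and all $j\ge1$. Then $f(\bar x)=0$. Changing $X_1$ to $1$ gives a minimizer, and $\min_\Omega f=-\delta$.

**Lemma 3.2.** *If $x\in\Omega$ and $X_1<1$, then $\chi(x)>(1-\theta)\delta/B^{r-1}$.*

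*Proof.* Give $X_1$ velocity one and apply Lemma 3.1(b) to the chains in order. We obtain a feasible direction $v$ along which no defect has positive derivative. The entries of $u^i$ have speed at most $B^{i-1}$. Therefore
$$g(x)^Tv\le-\delta+2^{-q-1}B^{r-1}\le-(1-\theta/2)\delta$$
and
$$\|v\|\le B^{r-1}\Big(\sum_{i=0}^{r-1}B^{-2i}+\theta^2/2\Big)^{1/2}.$$
For $r=1$ we use $(1-\theta/2)(1+\theta^2/2)^{-1/2}>1-\theta$. For $r\ge2$ we use $\frac34(\frac43+\frac18)^{-1/2}>\frac12$. □

## 4 Lower bounds

Both lower bounds rest on the same fact. By (2), concavity bounds the sum of the squared steplengths of a descent sequence in the variables $X_i$. A sequence that has far to travel must then take many steps.

**Theorem 4.1.** *Let $\mu,\Delta,\varepsilon>0$ and $\theta\in(0,\frac12]$. There are a problem (1) and a point $x_0\in\Omega$ with the following properties.*

1. *The only nonzero eigenvalue of $H$ is the simple eigenvalue $-\mu$, and $f(x_0)-\min_\Omega f=\Delta$.*
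2. *The numbers of variables and inequalities are $O(\log(2+\mu\Delta/(\theta\varepsilon^2)))$.*
3. *Every descent sequence from $x_0$ needs at least $(1-\theta)^2\mu\Delta/(2\varepsilon^2)$ steps to reach an $\varepsilon$-stationary point.*

*Proof.* Take (5) with $r=1$, $\delta=\varepsilon^2/((1-\theta)^2\mu\Delta)$ and $x_0=\bar x$. Suppose that $\chi(x_N)\le(1-\theta)\delta$. By Lemma 3.2, $X_1=1$ at $x_N$.

Let $s_k$ be the increment of $X_1$ at step $k$. By (2), $f(x_k)-f(x_{k+1})\ge s_k^2/2$. Hence
$$1=\Big(\sum_{k<N}s_k\Big)^2\le N\sum_{k<N}s_k^2\le2N\delta .$$
Now scale with $S=\sqrt{\Delta/(\mu\delta)}$. The gap becomes $\Delta$ and the tolerance $(1-\theta)\delta$ becomes $\varepsilon$. □

The diameter in Theorem 4.1 is of order $\Delta/\varepsilon$. With more negative eigenvalues, a long journey fits into a small polytope.

**Theorem 4.2.** *Let $r\ge1$, and let $\nu$ be the power of two with $1/(8r)<\nu\le1/(4r)$. In (5) take $B\ge1/\nu$, $\theta=\frac12$ and $\delta=\nu^2/(4B^2)$. Put*
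$$\varepsilon_0=\frac{\delta}{2B^{r-1}}=\frac{\nu^2}{8B^{r+1}} .$$
*Suppose that $x_0\in\Omega$ satisfies*
$$f(x_0)\le\delta\quad\text{and}\quad X_1\le\nu . \tag{6}$$
*Then every descent sequence from $x_0$ needs at least*
$$\frac{B^{2r}}{6\nu^2}=\frac{\delta}{96\,\varepsilon_0^2}$$
*steps to reach an $\varepsilon_0$-stationary point.*

*Proof.* Suppose that $\chi(x_N)\le\varepsilon_0$, so that $X_1=1$ at $x_N$. Join consecutive iterates by segments. Since $f$ is concave, it is nonincreasing along this polygonal path. By (5), every defect is at most $4\delta$ on the path. Lemma 3.1(a) then gives
$$|X_{i+1}-Z_p(X_i)|\le2B\sqrt\delta=\nu,\qquad i<r. \tag{7}$$

Call a portion of the path a *sweep* of $X_i$ if $X_i\le\nu$ at one end and $X_i\ge1-\nu$ at the other. The whole path is a sweep of $X_1$.

During a sweep, $X_i$ takes the values $k/B$, $\nu B\le k\le(1-\nu)B$, in increasing or decreasing order at suitable times. By (4) and (7), at these times $X_{i+1}$ is alternately at most $\nu$ and at least $1-\nu$. So each sweep of $X_i$ contains $(1-2\nu)B$ nonoverlapping sweeps of $X_{i+1}$.

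Let $s_k$ be the increment of $X_r$ at step $k$. It follows that
$$\sum_{k<N}|s_k|\ge(1-2\nu)^rB^{r-1}\ge\tfrac12B^{r-1}.$$
On the other hand, (2) gives $\frac38\sum_{k<N}s_k^2\le f(x_0)-f(x_N)\le2\delta$, so $\sum_{k<N}s_k^2\le6\delta$. By the Cauchy–Schwarz inequality, $N\ge B^{2r-2}/(24\delta)$, which is the stated number. □

Condition (6) holds near $\bar x$. In particular it holds at some interior points, as required by the implementation in [1].

**Corollary 4.1.** *For each $r\ge1$ there is $c_r>0$ with the following property. Whenever $\mu D/\varepsilon$ is large enough, there is a problem (1) such that $-\mu I\preceq H\preceq0$, $\operatorname{rank}H=r$ and $\operatorname{diam}\Omega\le D$, on which every descent sequence from a certain interior point needs at least*
$$c_r\,(\mu D/\varepsilon)^{2r/(r+1)}$$
*steps to reach an $\varepsilon$-stationary point. The numbers of variables and inequalities are $O(\log(\mu D/\varepsilon))$.*

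*Proof.* Scale the problem of Theorem 4.2 with $S=D/\sqrt{2r}$, and take the largest power of two $B$ for which $\mu S\varepsilon_0\ge\varepsilon$. Then $(2B)^{r+1}>\nu^2\mu S/(8\varepsilon)$, and the bound follows. The size estimate follows from $n=O(rp)$. □

The next result shows that a random starting point does not remove the difficulty.

**Corollary 4.2.** *There are an absolute constant $c_0>0$ and a sequence of tolerances $\varepsilon\to0$ with the following property. For each of them there is a problem (1) with $-I\preceq H\preceq0$, $\operatorname{diam}\Omega\le1$, and $(\log\frac1\varepsilon)^{O(1)}$ variables and inequalities. For all $x_0\in\Omega$ outside a set of relative volume at most $\varepsilon$, every descent sequence from $x_0$ needs at least*
$$c_0\,\varepsilon^{-2}/\log^5(1/\varepsilon)$$
*steps to reach an $\varepsilon$-stationary point.*

*Proof.* Use Theorem 4.2 with $B=1/\nu$ and $r\to\infty$. After scaling with $S=1/\sqrt{2r}$ the tolerance is $\varepsilon=\varepsilon_0/\sqrt{2r}$. We have $r\le\log(1/\varepsilon)$, $n=O(\log(1/\varepsilon))$ and $\delta=\nu^4/4$. So the bound $\delta/(192r\varepsilon^2)$ of Theorem 4.2 has the required size. It remains to modify the unscaled problem so that (6) holds on most of the feasible set.

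Define the affine function
$$\ell(x)=\frac1{2n}\Big(X_1+\sum_i\sum_{j\ge1}(1-2^ju^i_j)\Big).$$
It takes values in $[0,\frac12]$ on $\Omega$ and vanishes at $\bar x$. The $j$-th bracket in (3) is at most $y(1-y)$, where $y=2^{j-1}u_{j-1}\in[0,1]$. Also $e(2^{-q}-e)\le1-2^qe$. Hence $f\le n\ell$ and $X_1\le2n\ell$. Thus (6) holds whenever $\ell\le t:=\delta/(2n)$.

Add $K$ variables that do not appear in $f$, subject to $0\le w_k\le\zeta(1-\ell(x))$. Extend the direction of Lemma 3.2 by keeping the ratios $w_k/(1-\ell(x))$ constant. The margin in that lemma is uniform in $x$. So, for small $\zeta>0$, the lemma and the diameter bound remain valid. The proof of Theorem 4.2 then applies unchanged.

The volume of the fiber over $x$ is proportional to $(1-\ell(x))^K$. On the set $\bar x+t(\Omega-\bar x)$ we have $\ell\le t/2$. Therefore the relative volume of $\{\ell>t\}$ in the new polytope is at most
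$$\frac{(1-t)^K}{t^n(1-t/2)^K}\le t^{-n}\exp(-Kt/2).$$
This is at most $\varepsilon$ for $K=\lceil(2/t)(n\log(1/t)+\log(1/\varepsilon))\rceil$, which is polynomial in $\log(1/\varepsilon)$. □

**Remark.** The same orders hold for the usual projected gradient test. Let $L\ge\|H\|$, and let $x^+$ be the projection of $x-g(x)/L$ onto $\Omega$. The step from $x$ to $x^+$ is a descent step, and $\chi(x^+)\le2L\|x^+-x\|$.

## 5 The best choice of matrices

We now show that the bounds of Theorem 4.1 and Corollary 4.1 can be attained, the second up to logarithmic factors. The first lemma is a local form of Ekeland's principle [10].

**Lemma 5.1.** *Let $V$ be a matrix with $\|V\|\le1$, and let $x\in\Omega$ and $\rho>0$. Let $y$ be a global minimizer of $f(y)+\varepsilon\|V(y-x)\|$ subject to $y\in\Omega$ and $\|V(y-x)\|\le\rho$. Put $\ell=\|V(y-x)\|$. Then*
$$f(y)\le f(x)-\varepsilon\ell\quad\text{and}\quad g(y)^T(y-x)\le-\varepsilon\ell .$$
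*If $\ell<\rho$, then $y$ is $\varepsilon$-stationary.*

*Proof.* The two inequalities follow by comparing $y$ with $x$ and with the points of the segment $[x,y]$ near $y$. If $\ell<\rho$, then $g(y)^Tv+\varepsilon\|Vv\|\ge0$ for every feasible direction $v$ at $y$. □

**Theorem 5.1.** *Suppose that $H\succeq-\mu I$, $\mu>0$, and $f(x_0)-\min_\Omega f\le\Delta$. Then an $\varepsilon$-stationary point can be reached from $x_0$ in at most $\lfloor\mu\Delta/(2\varepsilon^2)\rfloor+1$ acceptable steps.*

*Proof.* Fix $\rho<2\varepsilon/\mu$. While $\chi(x)>\varepsilon$, move from $x$ to the point $y$ of Lemma 5.1 with $V=I$. The step $s=y-x$ is nonzero. By (2),
$$g(x)^Ts\le-\varepsilon\|s\|+\tfrac\mu2\|s\|^2<0\quad\text{and}\quad f(y)-f(x)\le\tfrac12g(x)^Ts .$$
So the step is acceptable. It either ends at an $\varepsilon$-stationary point or decreases $f$ by at least $\varepsilon\rho$. Hence $\lfloor\Delta/(\varepsilon\rho)\rfloor+1$ steps suffice. Finally, take $\rho$ close to $2\varepsilon/\mu$. □

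For bounded diameter we need a different construction. We choose widely spaced guide points and bound their number by packing, in the spirit of [13]. The segments joining them need not be descent directions, because $f$ may have a hump on each one. We therefore keep the iterates somewhat above the guide points in function value, by pulling them toward $x_0$. Varying the amount of pull cancels the humps.

Assume for the rest of this section that $x_0=0$ and $f(0)=0$. Define
$$\tau(z)=g_0^Tz,\qquad h(z)=-z^THz,\qquad a(z)=-2f(z)=h(z)-2\tau(z).$$
By (2), a step from $y$ to $y'$ is acceptable if and only if
$$-3\beta\le h(y'-y)<\beta,\qquad\text{where }\beta=a(y')-a(y). \tag{8}$$

**Lemma 5.2.** *Let $z\in\Omega$ satisfy $h(z)\ge a(z)>0$, and let $0<R\le a(z)/3$. There is a unique $\xi\in(0,\frac13]$ such that, with $\lambda=1-\xi$,*
$$\xi\,(a(z)+\lambda h(z))=R. \tag{9}$$
*The point $Y(z,R)=\lambda z$ belongs to $\Omega$ and has the following properties.*

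*(a) $a(Y(z,R))=a(z)-R$, and the step from $Y(z,R)$ to $z$ is acceptable.*

*(b) Let $(z',R')$ be another such pair. Suppose that $\log a$, $\log h$ and $\log R$ each differ by at most $\vartheta\le1$ between the two pairs. Then $y=Y(z,R)$ and $y'=Y(z',R')$ satisfy*
$$\big|h(y'-y)-\lambda\lambda'h(z'-z)-(\xi'-\xi)(a(y')-a(y))\big|\le C_0R\,\vartheta^2,$$
*where $C_0$ is an absolute constant.*

*Proof.* Write $a=a(z)$ and $h=h(z)$. The left side of (9) increases on $[0,\frac13]$ from zero to more than $a/3$. This gives existence and uniqueness. The point $\lambda z$ is feasible because $0\in\Omega$.

(a) We have $a(\lambda z)=\lambda^2h-\lambda(h-a)=a-\xi(a+\lambda h)=a-R$. For the step to $z$, $\beta=R$ and $0<h(\xi z)=\xi^2h<R$. So (8) holds.

(b) Regard $\xi$ as a function of positive numbers $a,h,R$ with $R\le a/3$. This domain is convex in logarithmic coordinates. Differentiating (9) gives
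$$\Big(1-\frac{\xi h}{a+\lambda h}\Big)d\log\xi=d\log R-\frac{a\,d\log a+\lambda h\,d\log h}{a+\lambda h}.$$
The factor on the left is at least $\frac12$. For $\omega=\xi/\lambda$ we have $d\log\omega=\lambda^{-1}d\log\xi$. It follows that $|\log(\omega'/\omega)|\le6\vartheta$.

Since $h$ is a quadratic form,
$$h(y'-y)=\lambda\lambda'h(z'-z)+(\xi'-\xi)\big(\lambda h(z)-\lambda'h(z')\big).$$
By (9) and part (a), $\lambda h(z)=R/\omega-a(y)$, and similarly for $z'$. Also $\xi'-\xi=\lambda\lambda'(\omega'-\omega)$. So the expression to be estimated equals
$$\lambda\lambda'R\Big(\frac{\omega'}{\omega}-1\Big)\Big(1-\frac{R'\omega}{R\omega'}\Big).$$
Each of the two parentheses is $O(\vartheta)$. □

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Suppose that $H\succeq-\mu I$ has at most $r$ negative eigenvalues, $r\ge1$, that $\operatorname{diam}\Omega\le D$, and that $0<\varepsilon\le\mu D/2$. Then from every $x_0\in\Omega$ an $\varepsilon$-stationary point can be reached in at most*
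$$C\,(\mu D/\varepsilon)^{2r/(r+1)}\log^2(\mu D/\varepsilon)$$
*acceptable steps.*

*Proof.* By scaling, assume that $\mu=D=1$, and put $\Lambda=\log(1/\varepsilon)$. Let the rows of $V\in\mathbb R^{r\times n}$ be orthonormal eigenvectors for the negative eigenvalues, padded with zero rows if needed. Then $h(z)\le\|Vz\|^2$ for all $z$, and $\|Vz\|\le1$ on $\Omega$. We may assume that no $\varepsilon$-stationary point can be reached in at most one acceptable step. Below, $C_1,\ldots,C_4$ are absolute constants.

*The first guide point.* The step in the proof of Theorem 5.1, with $\rho=\varepsilon$, gives $\hat z\in\Omega$ with $\tau(\hat z)<0$ and $f(\hat z)\le-\varepsilon^2$. Let $z_1$ minimize $f$ on $\{z\in\Omega\mid\tau(z)\le0\}$. Then $a(z_1)\ge2\varepsilon^2$.

Suppose that some minimizer $z$ of this problem had $\tau(z)<0$. It would be stationary for (1), so $g(z)^Tz\le0$. By (2) the step from $0$ to $z$ would be acceptable, which we have excluded. Consequently,
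$$\tau(z_1)=0,\qquad\text{and}\qquad\tau(z)\ge0\ \text{ for all $z\in\Omega$ with } f(z)\le f(z_1). \tag{10}$$

*The other guide points.* Put
$$w=3\varepsilon^{1/(r+1)},\qquad\psi(s)=\min\{w^2,s/4\},\qquad\rho_i=\sqrt{\psi(a(z_i))}.$$
Obtain $z_{i+1}$ from Lemma 5.1 with $x=z_i$ and $\rho=\rho_i$. Stop at the first index $T$ with $\|V(z_{T+1}-z_T)\|<\rho_T$.

The radii are nondecreasing and lie in $[\varepsilon/2,w]$. For $i<T$,
$$a(z_{i+1})-a(z_i)\ge2\varepsilon\rho_i. \tag{11}$$
By (10), $a(z_i)\le h(z_i)\le1$. So $T$ is finite, and $z_{T+1}$ is $\varepsilon$-stationary. We claim that
$$\sum_{i=1}^T\rho_i\le4w^2/\varepsilon. \tag{12}$$

The indices with $\rho_i<w$ form an initial segment on which $a(z_i)<4w^2$. By (11), they contribute at most $2w^2/\varepsilon+w$.

Indices with $\rho_i=w$ occur only if $w\le\frac12$. If $i<j\le T$ are two of them, then $\|V(z_j-z_i)\|\ge w$. For $j=i+1$ this holds with equality. For $j>i+1$ we have $f(z_j)<f(z_{i+1})$, so a smaller distance would contradict the minimality of $z_{i+1}$. The points $Vz_i$ lie in the unit ball of $\mathbb R^r$. By comparison of volumes, there are at most $(1+2/w)^r\le(3/w)^r$ such indices. They contribute at most $w(3/w)^r=w^2/(3\varepsilon)$. Since $w\ge\varepsilon$, (12) follows.

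*Following one segment.* Fix $i\le T$ and write
$$\rho=\rho_i,\quad d=z_{i+1}-z_i,\quad\ell=\|Vd\|,\quad\kappa=\max\{h(d),0\},\quad z(t)=z_i+td .$$
Note that $\kappa\le\ell^2\le\rho^2$. For $0\le t\le1$ define
$$\varphi(t)=a(z(t))+t(1-t)\kappa .$$
This is a concave polynomial whose coefficient of $t^2$ is $\min\{h(d),0\}$. We have $\varphi'(1)\ge2\varepsilon\ell$, by the first inequality of Lemma 5.1 if $h(d)\ge0$ and by the second if $h(d)<0$. Hence, for $t\le t'$,
$$\varphi(t')-\varphi(t)\ge2\varepsilon\ell\,(t'-t)+\max\{-h(d),0\}\,(t'-t)^2. \tag{13}$$
Using $\rho^2\le\varphi(0)/4$ and (10), we obtain
$$\varepsilon^2\le\tfrac{15}{16}\varphi(t)\le a(z(t))\le h(z(t))\le1,\qquad\rho^2\le\psi(\varphi(t))\le\rho_{i+1}^2. \tag{14}$$

Consider the four functions $t$, $\log a(z(t))$, $\log h(z(t))$ and $\log\psi(\varphi(t))$. Each is continuous and has at most two monotone pieces. By (14), each has total variation $O(\Lambda)$. So, for every integer $J\ge1$, there is a partition $0=t_0<\cdots<t_J=1$ such that all four vary by at most $C_1\Lambda/J$ on each subinterval. Set
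$$R_k=\psi(\varphi(t_k))-t_k(1-t_k)\kappa-\frac\varepsilon8\Big(\frac{\rho k}{J}-\ell t_k\Big).$$
Since $\varepsilon\le2\rho$, each subtracted term has absolute value at most $\rho^2/4$. By (14),
$$\tfrac12\psi(\varphi(t_k))\le R_k\le\tfrac54\psi(\varphi(t_k))\le\tfrac13a(z(t_k)).$$
So $y_k=Y(z(t_k),R_k)$ is defined.

From $k$ to $k+1$ the subtracted terms change by $O(\rho^2\Lambda/J)$. Thus, when $\Lambda/J$ is below an absolute constant, Lemma 5.2(b) applies to consecutive points with $\vartheta=C_2\Lambda/J$.

By Lemma 5.2(a),
$$a(y_k)=\varphi(t_k)-\psi(\varphi(t_k))+\frac\varepsilon8\Big(\frac{\rho k}J-\ell t_k\Big).$$
The slope of $\psi$ is at most $\frac14$. Together with (13), this shows that $\beta_k=a(y_{k+1})-a(y_k)$ satisfies
$$\beta_k\ge\frac12\big(\varphi(t_{k+1})-\varphi(t_k)\big)+\frac{\varepsilon\rho}{8J}. \tag{15}$$
By (13) and (15),
$$-2\beta_k\le(t_{k+1}-t_k)^2h(d)\le\rho^2(C_1\Lambda/J)^2 .$$
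In Lemma 5.2(b) we have $0<\lambda\lambda'\le1$ and $|\xi'-\xi|\le\frac13$. Therefore
$$-\tfrac73\beta_k-C_3\frac{\rho_{i+1}^2\Lambda^2}{J^2}\le h(y_{k+1}-y_k)\le\tfrac13\beta_k+C_3\frac{\rho_{i+1}^2\Lambda^2}{J^2}.$$

Choose
$$J=J_i=\Big\lceil C_4\Lambda^2\frac{\rho_{i+1}^2}{\varepsilon\rho_i}\Big\rceil .$$
Since $\rho_{i+1}^2/(\varepsilon\rho_i)\ge\frac12$ and $\Lambda\ge\log2$, a large $C_4$ makes $\Lambda/J$ as small as required. It also makes the error term at most $\varepsilon\rho/(24J)\le\beta_k/3$. Thus
$$-\tfrac83\beta_k\le h(y_{k+1}-y_k)\le\tfrac23\beta_k,$$
and both inequalities in (8) hold strictly.

*Joining the pieces.* The $i$-th piece starts at $Y(z_i,\rho_i^2)$. If $i<T$, then $\ell=\rho$, and the piece ends at $Y(z_{i+1},\rho_{i+1}^2)$. So the pieces fit together. By Lemma 5.2(a), one more acceptable step leads from the last point to $z_{T+1}$.

The first point $y=Y(z_1,\rho_1^2)$ has $\tau(y)=0$ and $h(y)>0$. Move it slightly toward $\hat z$. Then $\tau(y)<0$ and $0<h(y)<a(y)$, so the step from $0$ to $y$ is acceptable. The following step remains acceptable because its inequalities were strict.

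The number of steps is $2+\sum_iJ_i$. Since $\rho_i\ge\varepsilon/2$, (12) gives
$$\sum_{i=1}^T\frac{\rho_{i+1}^2}{\rho_i}\le\sum_{i=1}^T\rho_i+\frac2\varepsilon\sum_{i=1}^T(\rho_{i+1}^2-\rho_i^2)\le\frac{6w^2}\varepsilon .$$
So the total is $O(\Lambda^2w^2/\varepsilon^2)=O(\Lambda^2\varepsilon^{-2r/(r+1)})$. □

## 6 Box constraints

The examples of Section 3 use general inequalities. A variant gives an exponential bound on a box. The additional hypothesis $f(x_k)\le f(x_0)$ below is satisfied by every run of Algorithm 2.1.

**Theorem 6.1.** *For each $p\ge1$ there are a quadratic $f$ on $[0,1]^{2p+1}$, with an integer Hessian of norm at most $20$, and a point $x_0$ with the following property. For $\varepsilon=4^{-p}/(64p^2)$, every descent sequence from $x_0$ with $f(x_k)\le f(x_0)$ for all $k$ needs at least $2^p$ steps to reach an $\varepsilon$-stationary point.*

*Proof.* The variables are $u_0$ and $y_j^+,y_j^-$, $j=1,\ldots,p$. Put
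$$u_j=y_j^++y_j^-,\qquad e_j=y_j^+-y_j^--u_{j-1}+2^{-j},\qquad\delta=\frac{4^{-p}}{32p},$$
and
$$f=\sum_{j=1}^p\left(4y_j^+y_j^-+e_j^2\right)-\delta u_0 .$$
Each $e_j$ involves at most four variables, and each variable occurs in at most two of the $e_j$. So $\|H\|\le4+2\cdot8=20$. Let $x_0$ be the point with $u_0=0$ at which the sum vanishes.

Suppose that $f(x)\le0$, and let $\bar u$ be the chain with zero defect and $\bar u_0=u_0$. We have
$$\big|u_j-|u_{j-1}-2^{-j}|\big|\le2\sqrt{y_j^+y_j^-}+|e_j| .$$
Adding these errors and using the Cauchy–Schwarz inequality gives
$$|u_j-\bar u_j|\le\sqrt{2p\delta}=2^{-p}/4\quad\text{for all }j. \tag{16}$$
In particular $y_j^\pm<1$.

Suppose also that $u_0<1$, and give $u_0$ velocity one. If $u_{j-1}$ has velocity $1$, decrease $y_j^-$ at unit speed if it is positive, and otherwise increase $y_j^+$ at unit speed. If $u_{j-1}$ has velocity $-1$, exchange the roles of $y_j^+$ and $y_j^-$. In each case $e_j$ is constant, $y_j^+y_j^-$ does not increase, and $u_j$ has velocity $\pm1$. This feasible direction shows that $\chi(x)\ge\delta/\sqrt{p+1}>\varepsilon$. So the sequence must reach $u_0=1$.

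On the segment of a descent step, a quadratic is convex or nonincreasing. Hence $f\le0$ on the whole polygonal path. As $u_0$ passes through $0,2^{-p},\ldots,1$, (4) and (16) show that $2^pu_p$ is alternately at least $\frac34$ and at most $\frac14$. Since $u_p$ is affine on each segment, there are at least $2^p$ segments. □

## 7 Conclusions

For a convex quadratic, a suitable positive definite matrix solves (1) in one iteration. With a single negative eigenvalue, no choice of matrices improves the worst-case bound of the diagonal shift by more than an asymptotic factor of four. When the positive and negative curvatures are comparable, a multiple of the identity is also optimal up to a constant. This gives a worst-case explanation of the behavior reported in [1]. If the diameter is bounded, the optimal exponent takes the values $1,\frac43,\frac32,\ldots$ as the number of negative eigenvalues grows.

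These results concern a class of methods. The test problems themselves have explicit solutions. A method that improves on the lower bounds must leave the feasible set or take steps that are not first-order descent steps for $f$, as inertial methods, barrier methods and methods with nonconvex subproblems may do. In the other direction, the sequences of Section 5 are defined through global minimization, and we do not claim that their matrices are cheap to compute.

We have not determined whether the logarithmic factor in Theorem 5.2 is necessary, nor the optimal dependence on $\varepsilon$ for box constraints.
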